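# Eventual convexity of elliptical joint chance constraints with smooth decision-dependent copulas

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear joint chance constraints whose $K$ rows are nondegenerate elliptical vectors with smooth marginal densities, coupled by a copula that varies with the decision. Earlier convexity theorems for this model treat the Gumbel–Hougaard family with a convex parameter. We remove the convexity requirement: if the densities are $r$-decreasing for some $r>2$, every parameter that is $C^2$ on the domain and at the origin gives a convex feasibility set at all levels close to 1. Under a further tail regularity condition, we extend this to regular Archimedean and Archimax families, including Clayton, Frank and Joe, with a threshold computed row by row. For light tails and smooth copulas depending only on the direction of the decision, the threshold is independent of the means and right-hand sides. For normal rows and direction-dependent Gumbel–Hougaard copulas, we determine the worst-case admissible risk up to a constant factor. It is bounded below if an explicit exponent $\gamma$ is negative, and of order $K^{-\gamma}(\log K)^{-1/2}$ otherwise.

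**Keywords** Chance constraints · Decision-dependent copulas · Elliptical distributions · Eventual convexity

**Mathematics Subject Classification** 90C15 · 90C25 · 62H05

## 1 Introduction

### 1.1 Chance constrained optimization

Let $Q\subset\mathbb R^n$ be closed and convex, let $D\in\mathbb R^K$ with $K\ge2$, and let $V$ be a random matrix with rows $v_1^T,\dots,v_K^T$. The problem studied here is

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}$$

We write $S(p)$ for its feasibility set. Chance constraints go back to Charnes and Cooper [1], and joint constraints to Miller and Wagner [9]. The set $S(p)$ need not be convex. It is *eventually convex* if it is convex for all $p$ close to 1.

### 1.2 Convexity of the feasibility set

Prékopa's log-concavity theory [14] covers random right-hand sides. For a random matrix with independent normal rows, Henrion and Strugarek [6] proved eventual convexity by means of $r$-decreasing densities, and Minoux and Zorgati [10] refined the analysis of a single row. Fixed copulas were studied in [3, 7, 8, 15, 16]. Van Ackooij and Malick [17] used the radial representation of elliptical laws.

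Nguyen and Lisser [12] let the copula vary with $x$, using the generator $\psi_x(t)=(-\log t)^{1/\kappa(x)}$. Their main theorem takes $Q$ bounded and away from the origin, and $\kappa(x)=e^{\|x\|^2/L+z}+d$ with restricted constants. Nguyen, Lisser and Liu [13] developed this model. Zhang and Lisser [18] admitted the origin and an unbounded exponent $1/\kappa$, improved the thresholds, and treated skewed laws. These works rely on the convexity of $(x,\alpha)\mapsto\psi_x^{-1}(\alpha\psi_x(p))$, which for $p\ge e^{-1}$ forces $\kappa$ to be convex. Other copula families are left open in [12].

We show that the curvature of the elliptical rows can compensate for a nonconvex dependence on $x$. Under the smoothness assumptions of Section 2, we obtain three results.

- Theorem 1 proves eventual convexity for every $\kappa$ that is $C^2$ near $Q\cup\{0\}$, when the densities are $r$-decreasing for some $r>2$. It includes an explicit test at a given level.
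- Theorem 2 treats all regular generators, for regular tails. Its threshold is a maximum of one-row thresholds in the smooth case. It is free of the means and of $D$ for light tails and direction-dependent copulas.
- Theorem 3 gives the exact order in $K$ of the threshold for normal rows and direction-dependent Gumbel–Hougaard copulas.

We do not treat skewed rows, and we do not claim smaller numerical thresholds for the special parameters of [12, 13, 18].

Section 2 reformulates the constraint and bounds the curvature of one row. Section 3 studies the generators. Section 4 contains the theorems and examples showing their limits.

## 2 Elliptical constraints and decision-dependent copulas

### 2.1 Preliminaries

Each $v_i$ is elliptical with location $\mu_i$ and positive definite scale matrix $\Sigma_i$. Let $\chi_i$ be the condition number of $\Sigma_i$. For $x\ne0$, put

$$\sigma_i(x)=\sqrt{x^T\Sigma_ix},\quad m_i=\sqrt{\mu_i^T\Sigma_i^{-1}\mu_i},\quad \xi_i(x)=\frac{(v_i-\mu_i)^Tx}{\sigma_i(x)},\quad g_i(x)=\frac{D_i-\mu_i^Tx}{\sigma_i(x)}.$$

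The distribution function $F_i$ of $\xi_i(x)$ is symmetric and does not depend on $x$ [4]. We take $p\in(1/2,1)$ and write $\varepsilon=1-p$, $q_i=F_i^{-1}(p)$ and $\bar F_i=1-F_i$.

**Assumption 1** Each $F_i$ has a density $f_i$ that is positive and $C^1$ on $(0,\infty)$.

Define $a_i(t)=-tf_i'(t)/f_i(t)$ and $\nu_i(t)=tf_i(t)/\bar F_i(t)$. The condition $\liminf_{t\to\infty}a_i(t)>2$ says that $f_i$ is $r$-decreasing, in the sense of [6], for some $r>2$. We have

$$t\nu_i'/\nu_i=1+\nu_i-a_i,\qquad \nu_i(t)\ge\inf_{[t,\infty)}a_i-1. \tag{2}$$

For the inequality, if the infimum is $\bar a>1$, integrate $f_i(w)\le f_i(t)(t/w)^{\bar a}$ over $w\ge t$.

**Assumption 2** For $x\in Q\setminus\{0\}$, the vector $\xi(x)$ has the copula

$$C_x(t)=\psi_x^{-1}\Big(\max_{b\in B}\sum_i b_i\psi_x(t_i)\Big).$$

Here $B\subset[0,1]^K$ is a fixed compact set with $\max_{b\in B}b_i=1$ for each $i$. The $\psi_x$ are convex strict Archimedean generators, defined for $x$ in an open set $O\supset Q\setminus\{0\}$. The functions

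$$\Psi(x,u)=\psi_x(1-u),\qquad \eta(x,u)=u\Psi_u/\Psi$$

are $C^2$ on $O\times(0,1)$.

The choice $B=\{(1,\dots,1)\}$ gives Archimedean copulas. General $B$ gives Archimax copulas [2], since stable tail dependence functions are support functions of such sets [11]. Convexity of $\Psi$ in $u$ and $\Psi(x,0)=0$ give $\eta\ge1$ and

$$\zeta:=u\Psi_{uu}/\Psi_u=\eta-1+u\eta_u/\eta\ge0. \tag{3}$$

As in [12], the copula is a modelling assumption. The laws of the rows are fixed, but their coupling may depend on $x$.

We call the generators *directional* if $O$ is a cone and $\psi_{rx}=\psi_x$ for $r>0$. This is no restriction when $Q$ lies in a hyperplane $\{h^Tx=1\}$, because the generators can then be extended along rays. Budget constraints are of this kind. So are random right-hand sides, after adding a coordinate fixed at 1.

### 2.2 Reformulation of the probability function

We use the risk shares of [3, 12]. Let

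$$A(x,u)=\frac{\Psi(x,u)}{\Psi(x,\varepsilon)}=e^{-s(x,u)},\qquad s(x,u)=\int_u^\varepsilon\eta(x,w)\frac{dw}{w}.$$

For $x\ne0$, put $u_i=\bar F_i(g_i(x))$, $s_i=s(x,u_i)$ and $\alpha_i(x)=e^{-s_i}$. Put $\alpha_i(0)=0$. The sets

$$X_i=\{x:\mu_i^Tx+q_i\sigma_i(x)\le D_i\},\qquad X=Q\cap X_1\cap\dots\cap X_K$$

are convex. For $x\in Q\setminus\{0\}$, the conditions $x\in X_i$, $g_i(x)\ge q_i$ and $s_i\ge0$ are equivalent. A point $x=0$ of $Q$ is feasible exactly when $D\ge0$. Hence

$$S(p)=\{x\in X: G_b(x)\le1\ \text{for all } b\in B\},\qquad G_b=\sum_ib_i\alpha_i. \tag{4}$$

For $x\in X_i\setminus\{0\}$ we also have

$$D_i\ge(g_i(x)-m_i)\,\sigma_i(x). \tag{5}$$

Suppose that $q_i>m_i$ and $X_i$ contains a nonzero point. Then $D_i>0$, so $u_i\to0$ as $x\to0$. Since $A(x,u)\le u/\varepsilon$ for $u\le\varepsilon$, the function $\alpha_i$ is continuous at the origin.

### 2.3 Curvature of $\bar F_i(g_i)$

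**Assumption 3** One of the following two cases holds.

**(I)** $q_i>m_i$ for all $i$. We then put $\omega_i=1-m_i/q_i$, choose $\delta_i\in(0,\omega_i]$, and set $a_i^0=2/\omega_i+\delta_i$ and $\beta_i=\delta_i\omega_i^2/\chi_i$.

**(II)** The generators are directional. We then set $a_i^0=2\chi_i$ and $\beta_i=1/(2\chi_i)$.

In either case, $a_i(t)>a_i^0$ for all $i$ and $t\ge q_i$.

**Remark 1** Suppose that $2<\bar a_i<\liminf a_i$, and fix a small $\delta_i$. Since $\omega_i\to1$, the conditions of case (I) for row $i$ hold for all $p$ near 1, with $a_i^0\le\bar a_i$ and $\beta_i$ bounded away from zero.

Lemmas 1–3 concern one row and use Assumption 3 for that row only, so we drop the index. A *test curve* at $x\in Q\cap X_i\setminus\{0\}$ consists of a vector $d$ with $\|d\|=\|x\|$ and a function

$$g(\lambda)=l(\lambda)/\sigma(x+\lambda d),$$

where $l$ is affine and $l(0)=D-\mu^Tx$. In case (I) we require $l(\lambda)=D-\mu^T(x+\lambda d)$. In case (II) we require $d\perp x$.

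Along a test curve, $u=\bar F(g)$ and $\alpha=A(x+\lambda d,u)$. Primes on functions of $\lambda$ denote derivatives at $0$, and $a,\nu$ are evaluated at $g(0)$.

**Lemma 1** *Under Assumptions 1 and 3, along every test curve,*

$$\frac{u''}{u}\ge\beta\nu+\frac{a-a^0}{\nu}\Big(\frac{u'}u\Big)^2.$$

*Proof* Put $v=g'/g$, $\tau=\sigma'/\sigma$ and $\rho^2=\sigma''/\sigma$. Then

$$N^2:=\tau^2+\rho^2=\sigma(d)^2/\sigma(x)^2\ge1/\chi.$$

From $(g\sigma)''=0$ we get $g''/g=-2v\tau-\rho^2$. Thus

$$u'/u=-\nu v,\qquad u''/u=\nu(av^2+2v\tau+\rho^2).$$

It suffices to prove that $a^0v^2+2v\tau+\rho^2\ge\beta$.

*Case (I).* We have $|v+\tau|=|\mu^Td|/(g\sigma)\le(1-\omega)N$. The triangle inequality gives $v^2+\rho^2\ge\omega^2N^2$. We claim that

$$\tfrac2\omega v^2+2v\tau\ge-(1-\omega)\rho^2.$$

This is clear if $|v|\ge\omega|\tau|$. Otherwise $0<\omega|\tau|-|v|\le(1-\omega)(N-|\tau|)$, and

$$-\tfrac2\omega v^2-2v\tau\le\tfrac{2|v|}{\omega}(\omega|\tau|-|v|)\le2|\tau|(1-\omega)(N-|\tau|)\le(1-\omega)\rho^2.$$

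Consequently $a^0v^2+2v\tau+\rho^2\ge\delta v^2+\omega\rho^2\ge\delta\omega^2/\chi$.

*Case (II).* Normalize $\|x\|=\|d\|=1$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the form $\Sigma$ on the plane spanned by $x$ and $d$. Then

$$\rho^2=\frac{\lambda_1\lambda_2}{\sigma(x)^4}\ge\frac1\chi,\qquad \frac{N^2}{\rho^2}=\frac{\sigma(x)^2\sigma(d)^2}{\lambda_1\lambda_2}\le\chi.$$

Hence $2|v\tau|\le2\chi v^2+\tau^2/(2\chi)\le2\chi v^2+\rho^2/2$, which gives the bound. □

## 3 Curvature of the risk shares

Assumptions 1–3 hold throughout this section.

### 3.1 The defect of a family of generators

Dots denote derivatives with respect to $x$ in the direction $d$, with $u$ held fixed. Define

$$k=\zeta+\frac{a-a^0}{\nu}>0,\qquad \Delta=\frac\eta k\Big(\dot s-\frac{\dot\eta}\eta\Big)^2-\dot s^2+\ddot s. \tag{6}$$

**Lemma 2** *Along every test curve, $\alpha''/\alpha\ge\beta\eta\nu-\Delta$.*

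*Proof* We have $A_u=A\eta/u$, $A_{uu}=A_u\zeta/u$, $\dot A_u=A_u(\dot\eta/\eta-\dot s)$ and $\ddot A=A(\dot s^2-\ddot s)$. With $y=u'/u$, the chain rule gives

$$\frac{\alpha''}{\alpha}=\eta\frac{u''}{u}+\eta\zeta y^2-2\eta\Big(\dot s-\frac{\dot\eta}{\eta}\Big)y+\dot s^2-\ddot s.$$

By Lemma 1, the first two terms add up to at least $\beta\eta\nu+\eta ky^2$. Minimizing over $y$ proves the claim. □

**Remark 2** The same formula shows that $\Delta\le0$ wherever the Hessian of $A$ is positive semidefinite. Moreover, $A(x,u)\le\alpha$ is equivalent to $\psi_x^{-1}(\alpha\psi_x(p))\le1-u$. The joint convexity required in [12, 18] therefore corresponds to a nonpositive defect. We will allow $\Delta>0$.

### 3.2 Regular families

The generators are *regular on* $W\subset O$, with bound $H$, if $\eta$, $|\eta_u|$, $\|\nabla_x\eta\|$ and $\|\nabla_x^2\eta\|$ are at most $H$ on $W\times(0,1/2]$.

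Let $E(u)=-u/((1-u)\log(1-u))$. This function is smooth on $[0,1)$, and $E\ge1$. Table 1 gives $\eta$ for the families listed in [12].

| Family | Range | Generator | $\eta$ |
|---|---|---|---|
| Gumbel–Hougaard | $\theta\ge1$ | $(-\log t)^\theta$ | $\theta E(u)$ |
| Joe | $\theta\ge1$ | $-\log(1-(1-t)^\theta)$ | $\theta E(u^\theta)$ |
| Clayton | $\theta>0$ | $(t^{-\theta}-1)/\theta$ | $1+uM_u/M$ |
| Frank | $\theta>0$ | $-\log\frac{e^{-\theta t}-1}{e^{-\theta}-1}$ | $1+uM_u/M$ |

*Table 1: In the last two rows, $M=\Psi/u$ is positive and smooth in $(\theta,u)$ up to $u=0$.*

In each row, $\eta,\eta_u,\eta_\theta,\eta_{\theta\theta}$ are bounded for $u\le1/2$ and $\theta$ in a compact part of the range. For Joe's family this uses the boundedness of $u^{\theta-1}$ and $u^\theta\log^2u$. Thus **every $C^2$ parameter function $\theta(x)$ gives generators that are regular on compact subsets of its domain.**

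**Lemma 3** *Suppose that $\nu-a$ has a finite limit at infinity, that $2\le\bar a<\liminf a$, and that the generators are regular on $W$ with bound $H$. There are $t_0$ and $C$, depending only on $F$, $\bar a$ and $H$, such that $q\ge t_0$ and $a^0\le\bar a$ imply*

$$\Delta\le Cr^2\Big(1+s+\frac{s^2}{\nu}\Big),\qquad s\le C\nu\sqrt g.$$

*This holds with $r=\|x\|$ if $x\in W$. It holds with $r=1$ if the generators are directional and $x/\|x\|\in W$.*

*Proof* Choose $t_0\ge1$ so that, on $[t_0,\infty)$, $|\nu-a|$ is bounded and $a-\bar a$ is bounded below by a positive number. There $\nu\ge1$ by (2), and $u\nu=gf(g)$ is bounded because $tf(t)$ decreases. Hence $k\ge(a-\bar a)/(a+C)\ge1/C$, and (3) gives

$$\eta-k=\frac{\nu-a+a^0}{\nu}-\frac{u\eta_u}{\eta}\le\frac C\nu.$$

So $\eta/k\le C$ and $\eta/k-1\le C/\nu$. Regularity and $\eta\ge1$ give $|\dot\eta|\le Hr$, $|\dot s|\le Hrs$ and $|\ddot s|\le Hr^2s$. Expanding the square in (6) proves the first bound.

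By (2), $t\nu'(t)/\nu(t)$ has a limit, which is nonnegative because $\nu\ge1$. After enlarging $t_0$, the function $\sqrt t\,\nu(t)$ increases on $[t_0,\infty)$. Therefore

$$\frac sH\le\log\frac1{\bar F(g)}=C+\int_{t_0}^g\frac{\nu(t)}t\,dt\le C+2\nu(g)\sqrt g. \qquad\square$$

The difference $\nu-a$ tends to $1$ for the normal law, to $-1$ for Student laws, and to $0$ for the Laplace law.

### 3.3 Moments of $\log\alpha$ at a point of nonconvexity

In [12], the shares $\alpha_i$ are bounded away from zero by keeping $Q$ away from the origin. We replace this by moment bounds that need no such restriction.

**Lemma 4** *If $S(p)$ is not convex, there are $x\in X\setminus\{0\}$, test curves at $x$ for all rows with a common $d$, and a probability vector $\pi$ such that*

$$\sum_i\pi_i\frac{\alpha_i''}{\alpha_i}\le0,\qquad\sum_i\pi_i(1+s_i)^2\le(1+\log K)^2,\qquad\sum_i\pi_i(s_i-\log K)_+\le1. \tag{7}$$

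*Proof* By (4), there are $b\in B$ and a segment in $X$ such that $G_b\le1$ at both ends and $G_b>1$ somewhere between them.

In case (I), $G_b$ is continuous on the segment and vanishes at the origin. It has an interior maximum at some $x\ne0$. Take $d$ along the segment, with $\|d\|=\|x\|$.

In case (II), we first show that the segment does not lie on a line through the origin.

- If it contains $0$, then $D\ge0$, so $G_b$ is nondecreasing along each ray from $0$.
- If it lies in an open ray $\{rx:r>0\}$, each $g_i(rx)$ is affine in $1/r$. Also $\bar F_i$ is convex on $[q_i,\infty)$, and $A(x,\cdot)$ is convex and increasing. Hence $G_b(rx)$ is convex in $1/r$.

Both alternatives put the maximum at an end of the segment, which is impossible.

Thus $G_b$ has an interior maximum at some $x\ne0$, and the direction of the segment can be written $tx+d$, with $d\perp x$ and $\|d\|=\|x\|$. For small $\lambda$, the point

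$$\frac{x+\lambda d}{1-t\lambda}=x+\frac{\lambda}{1-t\lambda}(tx+d)$$

lies on the segment. There the generator is $\psi_{x+\lambda d}$, and

$$g_i=\frac{D_i(1-t\lambda)-\mu_i^T(x+\lambda d)}{\sigma_i(x+\lambda d)}.$$

These are test curves.

In both cases $\sum_ib_i\alpha_i''\le0$ and $G_b(x)>1$. Put $\pi_i=b_i\alpha_i/G_b(x)$. This gives the first inequality, and also $\sum_i\pi_ie^{s_i}\le K$. The second inequality follows from Jensen's inequality, since $(1+\log y)^2$ is increasing and concave for $y\ge1$. The third follows from $(s-\log K)_+\le e^s/K$. □

## 4 Convexity results

Assumptions 1 and 2 hold throughout. We write $\underline\nu_i=\inf_{t\ge q_i}\nu_i(t)$, $\chi=\max_i\chi_i$, and $W_Q=\{x/\|x\|:x\in Q\setminus\{0\}\}$.

### 4.1 Arbitrary smooth Gumbel–Hougaard parameters

**Theorem 1** *Let $\psi_x(t)=(-\log t)^{1/\kappa(x)}$, where $\kappa$ is a $C^2$ function from an open set $O'\supset Q\setminus\{0\}$ to $[0,1]$ that is positive on $Q\setminus\{0\}$.*

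*(a) Suppose that Assumption 3 holds and that, on $X\setminus\{0\}$, for some $H\ge0$,*

$$\|x\|^2\|\nabla\kappa\|^2\le H\kappa(1-\kappa),\qquad\|x\|^2\nabla^2\kappa\succeq-HI. \tag{8}$$

*If $H(1+\log K)^2<\min_i\beta_i\underline\nu_i$, then $S(p)$ is convex.*

*(b) If $0\in O'$ and $\liminf a_i>2$ for all $i$, then $S(p)$ is eventually convex.*

*(c) If $O'$ is a cone containing the closure of $W_Q$, $\kappa$ is constant along rays, and $a_i(t)\to\infty$ for all $i$, then $S(p)$ is eventually convex, with a threshold independent of the $\mu_i$ and $D$.*

*Proof* (a) Here $\eta=E(u)/\kappa$ and $k\ge\zeta\ge(1/\kappa-1)E(u)$, so $\eta/k\le1/(1-\kappa)$. Also

$$\frac{\dot\eta}\eta=-\frac{\dot\kappa}\kappa,\qquad\dot s=-\frac{\dot\kappa}\kappa s,\qquad\ddot s=\Big(\frac{2\dot\kappa^2}{\kappa^2}-\frac{\ddot\kappa}\kappa\Big)s.$$

By (6) and (8),

$$\kappa\Delta\le\frac{\dot\kappa^2}{\kappa(1-\kappa)}(s-1)^2+\frac{2\dot\kappa^2}{\kappa}s-\ddot\kappa s\le H\big((s-1)^2+3s\big)\le H(1+s)^2.$$

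Where $\kappa=1$, we have $\dot\kappa=0$ and the first term is absent. Since $\kappa\eta\ge1$, Lemma 2 gives

$$\kappa\,\alpha_i''/\alpha_i\ge\beta_i\underline\nu_i-H(1+s_i)^2.$$

Averaging with the weights $\pi$ shows that (7) cannot hold, so $S(p)$ is convex.

(b) We use Glaeser's inequality [5]: a nonnegative $C^2$ function $h$ on an open set satisfies $\|\nabla h\|^2\le Ch$ on each compact subset. Indeed, for a large constant $C'$, Taylor's formula gives

$$0\le h(x-\nabla h/C')\le h-\|\nabla h\|^2/(2C').$$

Apply this to $\kappa$ and $1-\kappa$ on a small ball around the origin. By (5), $\sup_X\|x\|\to0$ as $p\to1$. Hence (8) holds with $H\to0$. By Remark 1 and (2), case (I) holds with $\beta_i\underline\nu_i$ bounded away from zero. Part (a) applies.

(c) Glaeser's inequality on the closure of $W_Q$, with homogeneity, gives (8) on $Q\setminus\{0\}$ for a fixed $H$. Case (II) holds for $p$ near 1, and $\underline\nu_i\to\infty$ by (2). None of these conditions involves $\mu_i$ or $D$. □

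Part (b) allows the singular value $\kappa(0)=0$. It is of interest when $0\in Q$ and $D>0$, in which case $S(p)$ contains all points of $Q$ near the origin. If $0\notin Q$, then (5) makes $S(p)$ empty for $p$ near 1, and the useful statements are (a) and (c).

For normal rows, $a_i(t)=t^2\le\nu_i(t)$. In the directional case, (a) then gives convexity whenever

$$\Phi^{-1}(p)^2>2\chi\max\{1,\ H(1+\log K)^2\},$$

for all means and right-hand sides. Here $\Phi$ is the standard normal distribution function.

### 4.2 General regular generators

Our main result applies, in particular, to every family of Table 1 with a $C^2$ parameter, combined with any $B$.

**Theorem 2** *Suppose that each $\nu_i-a_i$ has a finite limit at infinity.*

*(a) Let $\liminf a_i>2$ for all $i$, and let the generators be regular with bound $H$ on $\{x\in Q:0<\|x\|\le r_0\}$ for some $r_0>0$. For each $i$ there is $\bar p_i<1$, depending only on $(F_i,\mu_i,\Sigma_i,D_i,H,r_0)$, such that $\alpha_i$ is convex on $Q\cap X_i$ for $p\ge\bar p_i$. In particular, $S(p)$ is convex for $p\ge\max_i\bar p_i$.*

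*(b) Let $a_i(t)\to\infty$ for all $i$, and let the generators be directional and regular on $W_Q$ with bound $H$. There is $C_*$, depending only on the set of laws $\{F_i\}$, on $\chi$ and on $H$, such that $S(p)$ is convex whenever*

$$q_i\ge C_*\quad\text{and}\quad\underline\nu_i\ge C_*\log K\qquad\text{for all } i.$$

*These conditions hold for $p$ near 1 and do not involve the $\mu_i$ or $D$.*

*Proof* (a) Fix a row and use case (I), as in Remark 1. For $q\ge2m$, (5) gives $\|x\|\le C/g(x)$ on $X_i\setminus\{0\}$. For $p$ near 1, Lemma 3 therefore applies on all of $Q\cap X_i\setminus\{0\}$ and gives

$$\Delta\le Cg^{-2}(1+\nu\sqrt g+\nu g)\le C\nu/g.$$

By Lemma 2, $\alpha_i''\ge\alpha_i\nu(\beta-C/q)\ge0$ when $p$ is close enough to 1. Thus $\alpha_i$ is convex on segments avoiding the origin. At the origin it is continuous and attains its minimum, so it is convex on the other segments too. Now use (4).

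(b) Use case (II) and Lemma 3 with $\bar a=2\chi$. Put $\underline\nu=\min_i\underline\nu_i$. If $S(p)$ were not convex, Lemmas 2–4 would give

$$\frac{\underline\nu}{2\chi}\le\sum_i\pi_i\Delta_i\le C\Big(1+\log K+\frac{(1+\log K)^2}{\underline\nu}\Big).$$

This is false when $\underline\nu\ge C_*\log K$ with $C_*$ large. □

For normal rows, (b) gives convexity when $1-p\le K^{-C}$, for a constant $C$. We next find the exact rate for the Gumbel–Hougaard family.

### 4.3 The exact order of the threshold

Let $n\ge2$, let the rows be normal, and let $B=\{(1,\dots,1)\}$. Fix a Gumbel–Hougaard parameter $\kappa:\mathbb R^n\setminus\{0\}\to(0,1]$ that is $C^2$ and constant along rays. Fix also a nonempty compact set $\mathcal S$ of positive definite matrices.

Let $p_K$ be the infimum of the $\bar p\in[1/2,1]$ such that $S(p)$ is convex for all $p\in(\bar p,1)$ and all instances with $K$ rows, $\Sigma_i\in\mathcal S$, and arbitrary $\mu_i$, $D$ and $Q$.

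For $\Sigma\in\mathcal S$ and a pair $(x,d)$ that is orthonormal for the inner product given by $\Sigma$, put

$$\kappa_1=d^T\nabla\kappa(x),\qquad\kappa_2=d^T\nabla^2\kappa(x)d,\qquad w_\pm=\frac{-\kappa_2\pm\sqrt{\kappa_2^2+4\kappa_1^2}}4.$$

Then $w_-\le0\le w_+$. Define

$$\gamma=\max_{\Sigma,x,d}\big(w_+-\kappa(x)\big).$$

We will use, for $w>0$ and $s\ge0$, the factorization

$$J_0(w,s):=2w+\kappa_2s-\frac{\kappa_1^2s^2}{2w}=2(w-w_+s)\Big(1-\frac{w_-s}{w}\Big). \tag{9}$$

The exponent has a geometric meaning. For $t>-\min\kappa$, the functions $\sqrt{(t+\kappa(x))\,x^T\Sigma x}$, $\Sigma\in\mathcal S$, are all convex if and only if $t\ge\gamma$. Indeed, they are positively homogeneous, and their second derivative at $(x,d)$ is $J_0(w,1)/(2\sqrt w)$ with $w=t+\kappa(x)$.

**Theorem 3** *In this setting, if $\gamma<0$, then $\sup_Kp_K<1$. If $\gamma\ge0$, there is $C$, depending only on $\kappa$ and $\mathcal S$, such that for all $K\ge2$,*

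$$\frac{1}{C\,K^{\gamma}\sqrt{\log K}}\le1-p_K\le\frac{C}{K^{\gamma}\sqrt{\log K}}.$$

*Proof* Put $L=-\log(-\log p)$ and $\bar s=\log K$. For $p\ge1/2$ we have $e^{-L}/2\le1-p\le e^{-L}$. Constants below depend only on $\kappa$ and $\mathcal S$, and $L$ is assumed larger than such a constant.

*Step 1: normal tails.* Let $z(t)=-\log(-\log\Phi(t))$, with inverse $\Gamma$ and derivative $h$. With $\phi$ the normal density, Mills' expansion gives

$$z=\tfrac12t^2+\log t+O(1),\qquad h=t+t^{-1}+O(t^{-3}),$$

$$h_t/h=h-t-\phi/\Phi=t^{-1}+O(t^{-3}).$$

Hence both $R_1:=\Gamma/\Gamma_z=th$ and $R_2:=-\Gamma_z/\Gamma_{zz}=h^2/h_t$ equal $t^2+O(1)$. With $T=z-\frac12\log z$, there is therefore a constant $C_0$ such that $R_1,R_2\in[2(T-C_0),2(T+C_0)]$ for large $z$. It follows that

$$J_0(T-C_0,s)\le J:=R_1+\kappa_2s-\frac{\kappa_1^2s^2}{R_2}\le J_0(T+C_0,s). \tag{10}$$

*Step 2: one row.* Consider a test curve of case (II), with $\tau,\rho$ as in Lemma 1. Along it, $z=z(g)$ equals $L+\kappa s$, and $\sigma\Gamma(z)$ is affine. Differentiating twice gives

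$$\rho^2R_1+2\tau z'+z''-z'^2/R_2=0.$$

The pair $\big(x/\sigma,\ (d-\tau x)/(\rho\sigma)\big)$ is $\Sigma$-orthonormal. By the Euler identities $x^T\nabla\kappa=0$ and $\nabla^2\kappa\,x=-\nabla\kappa$, its coefficients are

$$\kappa_1=\kappa'/\rho,\qquad\kappa_2=(\kappa''+2\tau\kappa')/\rho^2.$$

Substituting $z=L+\kappa s$ and $\alpha''/\alpha=s'^2-s''$, we obtain

$$\kappa\frac{\alpha''}{\alpha}=\rho^2J+\kappa\Big(1-\frac\kappa{R_2}\Big)s'^2+2\Big(\tau\kappa+\kappa'-\frac{\kappa\kappa's}{R_2}\Big)s'.$$

The numbers $\tau,\kappa',1/\kappa,\rho,1/\rho$ are bounded. Also $\kappa s\le z\le R_2$ and $R_2\ge2$. So the last two terms add up to at least $-C$.

At $w=T-C_0\ge z/2$, the last factor in (9) lies in $[1,C]$. Since $w_+\le\gamma+\kappa$ and $z\le L+s$, (9) and (10) give

$$\frac{\alpha_i''}{\alpha_i}\ge\vartheta_iY(s_i)-C,\qquad Y(s)=L-\gamma s-\tfrac12\log(L+s)-C_0, \tag{11}$$

with $\vartheta_i\in[1/C,C]$.

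*Step 3: convexity.* If $\gamma<0$, then $Y$ increases for large $L$, and $Y(0)\to\infty$ as $L\to\infty$. So (11) is positive for all $L$ above a constant, and Lemma 4 gives convexity for every $K$.

If $\gamma\ge0$, then $Y(s)\ge Y(\bar s)-(\gamma+1)(s-\bar s)_+$. When $Y(\bar s)\ge0$, (11) and the third inequality in (7) give

$$\sum_i\pi_i\alpha_i''/\alpha_i\ge Y(\bar s)/C-C.$$

This is positive for all $L\ge\gamma\bar s+\frac12\log\bar s+C_1$, if $C_1$ is large enough. Lemma 4 then gives convexity, and hence the lower bound on $1-p_K$.

*Step 4: nonconvexity.* Let $\gamma\ge0$ be attained at $(\Sigma,x,d)$. Take $Q=\mathbb R^n$ and $K$ rows with $\mu_i=0$, $D_i=1$ and $\Sigma_i=\Sigma$. Then

$$S(p)=\{N_p\le1\},\qquad N_p=\sigma\,\Gamma(L+\kappa\bar s).$$

The function $N_p$ is positively homogeneous and positive off the origin. If $S(p)$ is convex, $N_p$ is its gauge and is convex.

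The second derivative of $N_p$ at $(x,d)$ is $\Gamma_zJ$, evaluated at $s=\bar s$. By (9) and (10), it is negative if

$$L-\gamma\bar s-\tfrac12\log(L+\kappa(x)\bar s)+C_0<0.$$

This holds for $L=\gamma\bar s+\frac12\log(\kappa(x)\bar s)-C_0-1$, which tends to infinity with $K$. The upper bound on $1-p_K$ follows for large $K$, and for the remaining $K$ by enlarging $C$. □

**Example** Let $n=2$, $\mathcal S=\{I\}$, and $\kappa=\frac12+\frac14\cos j\varphi$, where $\varphi$ is the polar angle and $j\ge3$ is an integer. For $w=t+\kappa$, the expression $4w^2+2w\kappa_2-\kappa_1^2$ is concave in $\cos j\varphi$. Checking the values $\pm1$ gives $\gamma=j^2/8-3/4$. For $j=4$, the worst-case admissible risk is of order $K^{-5/4}(\log K)^{-1/2}$.

### 4.4 Limits of the assumptions

**Proposition 1** *Take two identically distributed rows with $\Sigma_i=I$ and an Archimedean Gumbel–Hougaard copula.*

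*(a) For every Student law, there is a smooth directional $\kappa$ and an instance that is nonconvex for all $p$ near 1.*

*(b) For normal rows and every $r\in(1,2)$, there is a $\kappa$ of class $C^{1,r-1}$ and an instance that is nonconvex for all $p\in(1/2,1)$.*

*(c) For normal rows, there is a smooth $\kappa$ for which no threshold is valid for all means and right-hand sides.*

*Proof* With equal right-hand sides, the constraint reads $F(g(x))^{2^{\kappa(x)}}\ge p$. In (a) and (b), take $Q=\mathbb R^2$, $\mu_i=0$ and $D_i=1$. Then

$$S(p)=\{N_p\le1\},\qquad N_p(x)=\|x\|F^{-1}\big(p^{2^{-\kappa(x)}}\big).$$

(a) Let $\nu_*$ be the number of degrees of freedom. Take the $\kappa$ of the Example, with $j^2\log2>4\nu_*$. As $p\to1$, the homogeneous functions $N_p/F^{-1}(p)$ converge pointwise to $\|x\|2^{\kappa(x)/\nu_*}$. At $(1,0)$, the second derivative of this limit in the direction $(0,1)$ has the sign of $1-j^2\log2/(4\nu_*)$, which is negative. Pointwise limits of convex functions are convex, so $N_p$ is nonconvex for all $p$ near 1.

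(b) Take $\kappa=\frac12-\frac14\tanh(|x_2|^r)$, and choose $x_1>0$ with $N_p(x_1,0)=1$. Then $N_p(x_1,\pm y)=1-C|y|^r+o(|y|^r)$ with $C>0$. Fix a small $y\ne0$ and increase $x_1$ slightly. The points $(x_1,\pm y)$ remain feasible, but their midpoint does not.

(c) Take $Q=[0,\infty)$, $\kappa=\frac12+\frac14\sin x$, $D_i=0$ and $\mu_i=-\Phi^{-1}(p^{1/\sqrt2})$. Then $S(p)=\{x\ge0:\sin x\le0\}$. □

Thus the light-tail hypothesis cannot be dropped from Theorems 1(c) and 2(b), and $C^2$ cannot be weakened to $C^{1,r-1}$ with $r<2$. Without directionality, the threshold must in general depend on the means or right-hand sides.

## 5 Conclusion

Under the stated tail conditions, smooth dependence of the generator on the decision is enough for eventual convexity. This removes the convexity condition on the Gumbel–Hougaard parameter and covers the other families listed in [12]. For normal rows with a smooth directional Gumbel–Hougaard parameter, one geometric exponent determines the worst-case threshold up to a constant factor in the risk. Singular scale matrices, skewed rows, and Archimax copulas whose set $B$ also varies with the decision are not covered here.
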